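# Approximating the Multi-product Newsvendor Model with Substitution under Independent, Correlated and Ambiguous Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the centralized multi-product newsvendor model with stock-out substitution and ask how much of the optimal expected profit can be secured efficiently. For independent demands with arbitrary distributions, an explicit rule built from two newsvendor quantiles per product earns at least $1/(1+4\kappa)$ of the optimum. Here $\kappa\ge1$ bounds the margin that a turned-away customer can bring through substitutes, relative to the margin of the first choice. With equal margins, the guarantee is $1/5$.

For independent, finitely supported demands, we obtain a deterministic polynomial-time algorithm with ratio $O(\min\{\kappa,1+\log R\})$, where $R$ is the ratio of the largest to the smallest margin. Shelf-space and budget constraints are allowed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the two bounds are optimal up to factors $O(\log^2\kappa)$ and $O((\log\log R)^3)$.

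Independence cannot be dropped. With $n$ products of identical price and cost, and demands that are independent given one binary market state, approximation within $n^{1-\varepsilon}$ is NP-hard. If the dependence is chosen by an adversary and there are no side constraints, constant guarantees hold for all prices: $1/2-\varepsilon$ in expectation for known finitely supported marginals, and $1/8$ for known means and variances.

**Keywords:** Newsvendor model, substitution, approximation algorithm, hardness of approximation, distributionally robust optimization

---

## 1. Introduction

In the Multi-product Newsvendor Model with Substitution (MNMS), a retailer orders $n$ products before demand is known, and fixed shares of the unmet demand for each product move to the others. The model is a standard description of retail stock-outs, and its optimality conditions go back to Netessine and Rudi [12]. Its profit is not concave, so those conditions do not identify good orders. Zhang, Xie and Sarin developed integer programming methods for the stochastic model [18] and for a robust model with cardinality-constrained uncertainty [19]. Their work raises a basic question: which instances admit efficiently computable orders with a guaranteed share of the optimal profit?

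Two features make this question difficult. First, profit is revenue minus cost, so a small relative loss of sales can erase it. Second, a product may be profitable only because it pools the overflow from many others, and stocking any one of those can destroy the pool. We show that the answer depends on what is known about the dependence among demands.

### 1.1. Relevant Literature

For the stochastic model, structural results and heuristics appear in [8, 11, 12, 14], and Kök and Fisher [8] include a shelf-space constraint. The closest work is [18]. It reduces the deterministic model to an NP-hard set-function problem, proves that expected profit is submodular, and develops approximation algorithms and Lagrangian bounds. Submodularity alone does not give a constant ratio. The general algorithms need nonnegative values at the extreme corners of the feasible box [13], whereas overordering loses money. To our knowledge, no constant ratio was known for independent demands with unrestricted distributions, even with identical prices.

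Constant ratios are known for several models in which customers arrive one at a time and choose among the products in stock [2, 5, 17]. Those results concern revenue under an inventory capacity, and their demand process differs from ours. For static assortments under ranking preferences, Aouad, Farias, Levi and Segev [1] proved nearly tight bounds in terms of $n$ and the logarithm of the price ratio. We borrow two ideas from that line of work: grouping products by price, and encoding independent sets with geometrically spaced prices.

Among robust models, Scarf [16] solved the single-product problem with known mean and variance (see also [7]). Li and Fu [9] treated two substitutable products with two known moments and solved the cases of no substitution and perfect substitution. Moment-based uncertainty for many substitutable products is proposed as a research direction in [19]. Foussoul and Goyal [6] approximate a related multi-location cost problem in which the seller controls the redirection of demand.

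### 1.2. Summary of Main Contributions

An algorithm has *ratio* $r$ if its orders earn at least $1/r$ of the optimal profit. The parameters $\kappa$ and $R$ are defined in Section 2.

(i) For independent demands with arbitrary distributions, we give a closed-form ordering rule with ratio $1+4\kappa$ (Theorem 3). For finite supports, it leads to a polynomial-time ratio of $(1+\varepsilon)\min\{1+4\kappa,\ 9(1+\log_2R)\}$ under packing constraints (Theorem 4).

(ii) For independent demands, we prove lower bounds of $\Omega(\kappa/\log^2\kappa)$ and $\Omega(\log R/(\log\log R)^3)$ on the ratio of any polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1).

(iii) For dependent demands, we prove that ratio $n^{1-\varepsilon}$ is NP-hard to attain even with identical prices and costs. This holds for mixtures of two product distributions, and also for explicit scenario lists (Theorem 2).

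(iv) For worst-case dependence without side constraints, we obtain constant ratios that do not depend on prices, given either finitely supported marginals or means and variances (Theorems 5 and 6).

Section 2 states the models, and Section 3 gives a reformulation and the lower bounds. Section 4 treats independent demands, Section 5 treats unknown dependence, and Section 6 concludes. Longer proofs are in the appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Vectors are bold, and inequalities between them are componentwise.

## 2. Model Formulation

Product $i\in[n]$ has price $p_i$, cost $c_i$, salvage value $s_i$ and random demand $D_i\ge0$, where $p_i>c_i>s_i$. Its margin is $P_i=p_i-c_i$. We put $S_i=p_i-s_i$, so its critical ratio is $\rho_i=P_i/S_i\in(0,1)$.

A share $\alpha_{ji}\ge0$ of the unmet demand for $j$ moves to $i$, where $\alpha_{jj}=0$ and $\sum_i\alpha_{ji}\le1$. Under real-valued orders $\boldsymbol Q\ge\boldsymbol0$, the effective demand for $i$ is

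$$Y_i(\boldsymbol Q)=D_i+\sum_{j\in[n]}\alpha_{ji}(D_j-Q_j)_+ .$$

It is nonincreasing in $\boldsymbol Q$ and does not depend on $Q_i$. For $y\ge0$ and a random variable $Y\ge0$, define

$$\varphi_i(y,Y)=y-\frac{\mathbb E(y-Y)_+}{\rho_i},\qquad \tau_i(Y)=\min\{y:\mathbb P(Y\le y)\ge\rho_i\}.$$

Thus $P_i\varphi_i$ is the single-product newsvendor profit, and $\tau_i$ is the newsvendor quantile. The function $\varphi_i$ is concave in $y$ and nondecreasing in $Y$. It is also superadditive and positively homogeneous in the pair $(y,Y)$.

The stochastic model (S-MNMS) is

$$v^*=\max_{\boldsymbol Q\in\mathcal Q}\Big\{\Pi(\boldsymbol Q):=\sum_{i\in[n]}P_i\,\varphi_i\big(Q_i,Y_i(\boldsymbol Q)\big)\Big\}.\tag{1}$$

Here $\mathcal Q=\{\boldsymbol Q\ge\boldsymbol0:\boldsymbol C\boldsymbol Q\le\boldsymbol b\}$, with $\boldsymbol C,\boldsymbol b\ge\boldsymbol0$, describes optional packing constraints. Without them, (1) is the centralized model of [12] and Model (28) of [19].

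The distributionally robust model (DR-MNMS) is

$$v^{DR}=\sup_{\boldsymbol Q\ge\boldsymbol0}\ \inf_{\mathbb P\in\mathcal P}\ \Pi_{\mathbb P}(\boldsymbol Q),\tag{2}$$

where $\mathcal P$ contains every joint distribution on $\mathbb R^n_+$ consistent with given information on the individual demands.

Our bounds use the *upsell factor* $\kappa$ and the *margin ratio* $R$:

$$\kappa=\max\Big\{1,\ \max_{j}\sum_i\alpha_{ji}\frac{P_i}{P_j}\Big\},\qquad R=\frac{\max_iP_i}{\min_iP_i}.$$

We have $\kappa=1$ exactly when turning a customer away can never earn more margin than serving the first choice. This includes all instances with equal margins. The parameter ranges of the experiments in [19] give $\kappa\le0.8\cdot55/35<1.26$.

In statements about running time, all data are rational, and finitely supported distributions are listed explicitly.

## 3. Equivalent Reformulation and Model Properties

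### 3.1. Order Caps and a Decoupled Upper Bound

An *$i$-weight* is a random variable $\xi\in[0,1]$ with $\mathbb E\xi=\rho_i$. It is *tight for $Y$* if, almost surely, $\xi=1$ on $\{Y<\tau_i(Y)\}$ and $\xi=0$ on $\{Y>\tau_i(Y)\}$. By choosing a suitable value on $\{Y=\tau_i(Y)\}$, we can always take a tight weight that is a nonincreasing function of $Y$.

The next lemma is a form of the standard duality for conditional value-at-risk (cf. [15]).

**Lemma 1.** *Let $Y\ge0$ be random, and let $\xi$ be an $i$-weight.*

*(i) For every $y\ge0$, we have $\varphi_i(y,Y)\le\mathbb E[\xi\min(y,Y)]/\rho_i$.*

*(ii) For $u\ge0$, the point $\min\{u,\tau_i(Y)\}$ maximizes $\varphi_i(\cdot,Y)$ on $[0,u]$. If $\xi$ is tight for $Y$, the maximum equals $\mathbb E[\xi\min(u,Y)]/\rho_i$.*

*Proof.* Part (i) follows from
$$\xi\min(y,Y)=\xi y-\xi(y-Y)_+\ge\xi y-(y-Y)_+.$$
If $\xi$ is tight and $y=\min\{u,\tau_i(Y)\}$, this is an equality, and $\xi\min(y,Y)=\xi\min(u,Y)$. By (i), no point of $[0,u]$ does better. □

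Given caps $\boldsymbol U\ge\boldsymbol0$, define the *trimmed orders* and their certified value by

$$Q_i(\boldsymbol U)=\min\{U_i,\tau_i(Y_i(\boldsymbol U))\},\qquad H(\boldsymbol U)=\sum_iP_i\max_{0\le y\le U_i}\varphi_i\big(y,Y_i(\boldsymbol U)\big).\tag{3}$$

Let $Z_i=\sum_j\alpha_{ji}D_j$. Then $X_i=D_i+Z_i$ is the demand for $i$ when no other product is stocked. The *decoupled problem* is the separable concave program

$$\bar v=\max_{\boldsymbol q\in\mathcal Q}\Big\{V(\boldsymbol q):=\sum_iP_i\,\varphi_i(q_i,X_i)\Big\}.\tag{4}$$

We call $\boldsymbol q$ *admissible* if $0\le q_i\le\tau_i(X_i)$ for all $i$. By Lemma 1, Problem (4) has an admissible optimal solution. Without side constraints, one such solution is $q_i=\tau_i(X_i)$.

**Proposition 1.** *The following hold for every joint distribution.*

*(i) $\Pi(\boldsymbol Q(\boldsymbol U))\ge H(\boldsymbol U)\ge\Pi(\boldsymbol U)$. Hence $v^*=\max_{\boldsymbol U\in\mathcal Q}H(\boldsymbol U)$.*

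*(ii) $v^*\le\bar v\le nv^*$.*

*Proof.* Since $\boldsymbol Q(\boldsymbol U)\le\boldsymbol U$, trimming preserves feasibility and can only raise effective demands. Part (i) now follows from Lemma 1(ii).

For (ii), the inequality $Y_i(\boldsymbol Q)\le X_i$ gives $\Pi\le V$. Ordering $q_i$ units of product $i$ and nothing else earns exactly the $i$th term of $V(\boldsymbol q)$, and the largest term is at least $V(\boldsymbol q)/n$. □

### 3.2. Hardness of Approximation

We first show how the ratio must depend on the margins when demands are independent.

**Theorem 1.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $\gamma>0$ such that the following holds for all sufficiently large fixed $K$ and $R_0$. For S-MNMS with independent, finitely supported demands and no side constraints, no polynomial-time algorithm has*

*(i) ratio $\gamma K/\log^2K$ on all instances with $\kappa\le K$, or*

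*(ii) ratio $\gamma\log R_0/(\log\log R_0)^3$ on all instances with $R\le R_0$.*

*Proof.* The proof is in Appendix A.1. □

With dependent demands, restricting prices does not help.

**Theorem 2.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate S-MNMS within ratio $n^{1-\varepsilon}$, even without side constraints and with $(p_i,c_i,s_i)=(2,1,0)$ for all $i$. This holds for each of the following classes:*

*(i) demands that are finitely supported and independent given the outcome of one fair coin;*

*(ii) joint distributions given as explicit lists of scenarios.*

*Proof.* The proof is in Appendix A.2. □

By Proposition 1, stocking the best single product has ratio $n$. For general dependence, this trivial policy is therefore close to the best possible in the worst case.

**Remark 1.** The instances of Theorem 2 have very little profit relative to revenue, and this is unavoidable. Let $\boldsymbol q$ solve (4) with $\bar v>0$, and put $\Lambda=\sum_iS_i\mathbb E\min(q_i,X_i)\ge\bar v$. Stock each product at level $q_i$ independently with probability $\eta$, and otherwise do not stock it. Since $\min(q,tX)\ge t\min(q,X)$ for $t\in[0,1]$, the expected profit is at least $\eta(\bar v-\eta\Lambda)$. The choice $\eta=\bar v/(2\Lambda)$ gives ratio $4\Lambda/\bar v$ for any joint distribution. The guarantees below do not depend on $\Lambda/\bar v$.

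## 4. Independent Demands: A Closed-form Ordering Rule

### 4.1. The Rule and Its Guarantee

The rule has a parameter $K\ge1$, normally $K=\kappa$.

**Step 1:** Take an admissible optimal solution $\boldsymbol q$ of (4). Without side constraints, take $q_i=\tau_i(X_i)$.

**Step 2:** Set the caps $\boldsymbol U=\boldsymbol q/(1+2K)$.

**Step 3:** Order $Q_i=\min\{U_i,\tau_i(Y_i(\boldsymbol U))\}$.

For $K=1$, each product is capped at one third of its order in the decoupled problem. It then solves its own newsvendor problem against the caps of the others.

The analysis rests on the following idea. If $D_j$ is large compared with $U_j$, a fixed share of it still overflows. Product $j$ withholds more than that only when $D_j$ is small. By independence, these small demands also occur in the states where $j$ would otherwise have leftover stock. They therefore give $j$ enough profit to pay for the harm done to other products.

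The next lemma makes this precise. The function $e$ bounds the missing overflow, and $h$ bounds its mean under every nonincreasing reweighting.

**Lemma 2.** *Let $K\ge1$, $\theta=1/(1+4K)$ and $\beta=2\theta$. Let $D\ge0$ be random, let $q\ge0$, and put $U=q/(1+2K)$. There are a number $h\ge0$ and a bounded function $e:\mathbb R_+\to\mathbb R_+$, both zero if $q=0$, with the following properties.*

*(i) $(d-U)_+\ge\beta d-e(d)$ for every $d\ge0$.*

*(ii) $\mathbb E[w(D)e(D)]\le h\,\mathbb E[w(D)]$ for every nonincreasing $w:\mathbb R_+\to[0,1]$.*

*(iii) If $Z\ge0$ is independent of $D$ and $\mathbb P(D+Z<q)\le\rho_i$, then*
$$\varphi_i(U,D+\beta Z)-Kh\ \ge\ \theta\,\varphi_i(q,D+Z).$$

*Proof.* The proof is in Appendix A.3. □

We can now prove the main result.

**Theorem 3.** *Suppose that $D_1,\dots,D_n$ are independent, with arbitrary distributions on $\mathbb R_+$. Let $\boldsymbol q$ be admissible, let $J=\{i:q_i>0\}$, and let $K\ge1$ satisfy*

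$$\sum_{i\in J}\alpha_{ji}P_i\le KP_j\qquad\text{for all }j\in J.\tag{5}$$

*Then the caps $\boldsymbol U=\boldsymbol q/(1+2K)$ satisfy*

$$\Pi(\boldsymbol Q(\boldsymbol U))\ \ge\ H(\boldsymbol U)\ \ge\ \frac{V(\boldsymbol q)}{1+4K}.$$

*In particular, Steps 1–3 with $K=\kappa$ give feasible orders that earn at least $v^*/(1+4\kappa)$.*

*Proof.* Apply Lemma 2 to each pair $(D_j,q_j)$ to obtain $e_j$ and $h_j$. Fix $i\in J$. By Lemma 2(i),
$$Y_i(\boldsymbol U)\ge D_i+\beta Z_i-\sum_{j\in J}\alpha_{ji}e_j(D_j).$$
Since each $e_j$ is nonnegative, it follows that

$$\min\{U_i,Y_i(\boldsymbol U)\}\ge\min\{U_i,D_i+\beta Z_i\}-\sum_{j\in J}\alpha_{ji}e_j(D_j).\tag{6}$$

Let $\xi_i$ be an $i$-weight that is tight for $Y_i(\boldsymbol U)$ and is a nonincreasing function of it. Then $\xi_i$ is nonincreasing in every demand. By independence, $\mathbb E[\xi_i\mid D_j]$ is a nonincreasing function of $D_j$. Lemma 2(ii) therefore gives

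$$\mathbb E[\xi_ie_j(D_j)]\le\rho_ih_j .$$

Multiply (6) by $\xi_i/\rho_i$ and take expectations. Using Lemma 1(ii) on the left and Lemma 1(i) on the right, we obtain

$$\max_{0\le y\le U_i}\varphi_i\big(y,Y_i(\boldsymbol U)\big)\ge\varphi_i(U_i,D_i+\beta Z_i)-\sum_{j\in J}\alpha_{ji}h_j .$$

Now multiply by $P_i$, sum over $i\in J$, and apply (5). The terms of $H$ outside $J$ vanish, so

$$H(\boldsymbol U)\ge\sum_{j\in J}P_j\big[\varphi_j(U_j,D_j+\beta Z_j)-Kh_j\big].$$

Because $\alpha_{jj}=0$, the variable $Z_j$ is independent of $D_j$. Admissibility gives $\mathbb P(X_j<q_j)\le\rho_j$. By Lemma 2(iii), the $j$th bracket is at least $\theta\varphi_j(q_j,X_j)$. Hence $H(\boldsymbol U)\ge\theta V(\boldsymbol q)$. Proposition 1 gives the remaining assertions. □

**Remark 2.**

(i) *Random substitution rates.* Suppose that the rows $(\alpha_{ji})_{i\in[n]}$ are random, independent of one another and independent of the demands. Theorem 3 remains true with $\mathbb E\alpha_{ji}$ in (5). Conditioning on everything except $D_j$ gives $\mathbb E[\alpha_{ji}\xi_ie_j(D_j)]\le h_j\mathbb E[\alpha_{ji}\xi_i]$. This is at most $h_j\rho_i\mathbb E\alpha_{ji}$, because $\mathbb E[\xi_i\mid\alpha_{ji}]$ is nonincreasing. The rest of the proof is unchanged.

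(ii) *Order of arrivals.* The guarantee holds in any variant in which the total requests for $i$ lie between $Y_i(\boldsymbol Q)$ and $X_i$. In particular, substituting customers may take stock before first-choice customers arrive.

(iii) *The decoupled bound.* Appendix A.1 gives independent instances with arbitrarily large $\kappa$ and $\bar v/v^*\ge\kappa/10$. The worst-case gap of (4) under independence is thus $\Theta(\kappa)$, with no complexity assumption.

### 4.2. A Polynomial-time Algorithm for General Margins

A sum of independent demands can take exponentially many values, and small errors in its probabilities can change the sign of a profit. We therefore round the values and keep the probabilities exact. To handle widely spread margins, we also apply the rule to each group of products with similar margins.

**Theorem 4.** *Consider S-MNMS with independent, finitely supported demands and packing constraints. For every $\varepsilon\in(0,1)$, there is a deterministic algorithm with ratio*
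$$(1+\varepsilon)\min\{1+4\kappa,\ 9(1+\log_2R)\}$$
*whose running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* The proof is in Appendix A.4. □

Together, Theorems 1 and 4 show that the best polynomial-time ratio under independence is $\kappa^{1-o(1)}$ in terms of the upsell factor and $(\log R)^{1-o(1)}$ in terms of the margin ratio, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 5. Unknown Dependence: Guarantees for All Prices

We turn to Model (2). Under cardinality-constrained uncertainty, even evaluating given orders is NP-hard [19]. Ambiguity about dependence has the opposite effect, since it removes the obstacles of Theorems 1 and 2.

### 5.1. Known Marginal Distributions

**Theorem 5.** *Let $\mathcal P$ contain all joint distributions with given finitely supported marginals. For every $\varepsilon>0$, a randomized algorithm returns orders whose worst-case profit has expectation at least $(1/2-\varepsilon)v^{DR}$. Its running time is polynomial in the input size and $1/\varepsilon$.*

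*Proof.* The proof is in Appendix A.5. □

### 5.2. Known Means and Variances

Suppose that we know only the mean $\mu_j>0$ and the standard deviation $\sigma_j$ of each $D_j$. For $i,j\in[n]$, put

$$a_{ji}=\frac{\sigma_j}{\mu_j}\sqrt{\frac{1-\rho_i}{\rho_i}},\qquad \ell_{ji}=\mu_j(1-a_{ji})_+,\qquad y_{ji}=\begin{cases}\mu_j+\dfrac{\sigma_j(2\rho_i-1)}{2\sqrt{\rho_i(1-\rho_i)}},&a_{ji}<1,\\ 0,&a_{ji}\ge1.\end{cases}$$

The number $y_{ji}$ is Scarf's order quantity for the demand of $j$ at the critical ratio of $i$. For an assortment $A\subseteq[n]$, let $Q_i^A=0$ for $i\notin A$, and define

$$Q_i^A=y_{ii}+\sum_{j\notin A}\alpha_{ji}y_{ji}\quad(i\in A),\qquad W(A)=\sum_{i\in A}P_i\Big(\ell_{ii}+\sum_{j\notin A}\alpha_{ji}\ell_{ji}\Big).$$

**Theorem 6.** *Let $\mathcal P$ contain all distributions on $\mathbb R^n_+$ with the given means and variances, with covariances unrestricted.*

*(i) The orders $\boldsymbol Q^A$ have worst-case profit at least $W(A)$. A set $A$ with $W(A)\ge v^{DR}/8$ can be found with $O(n^2)$ arithmetic operations and square roots.*

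*(ii) If all critical ratios are equal, then $v^{DR}=\max_AW(A)$, and $\boldsymbol Q^A$ is optimal for every maximizer $A$.*

*Proof.* The proof is in Appendix A.6. □

In case (ii), maximizing $W$ is the deterministic problem of [18] with demands $\ell_{jj}$. With a common critical ratio, the moment-based model thus reduces exactly to the deterministic one.

## 6. Conclusion

With independent demands, an explicit quantile rule secures a share of the optimal profit that depends only on the upsell factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this dependence is nearly the best possible in polynomial time. A single common market factor rules out any comparable guarantee unless $\mathrm P=\mathrm{NP}$. Protecting against all dependence structures restores constant guarantees when there are no side constraints.

Several questions remain. We do not know the best ratio for independent demands with $\kappa=1$, or whether that case admits an approximation scheme. The instances of Theorem 1 use very small critical ratios, so a better dependence on $\kappa$ may be possible when those ratios are bounded away from zero. Finally, our rule is designed for the worst case, and its value as a starting point for local search has not been tested numerically.

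## Appendix A. Proofs

### A.1 Proof of Theorem 1

Take a graph with $N$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $I^*$ be a maximum independent set, and put $M=\Delta+1$. Greedily find a proper coloring $\chi$ with colors $0,\dots,\Delta$. Let $\mathcal N(i)$ be the set of neighbors of $i$ with a smaller color, and let $k_i=|\mathcal N(i)|$.

Put $\delta=2^{-M^2-2}$, so that $M^M\delta\le1/4$. Let $T_1,\dots,T_N$ be independent variables on $\{0,\dots,M\}$ with $\mathbb P(T_i\le t)=\delta^{M-t}$. Create one product per vertex, with $s_i=0$ and

$$P_i=M^{\chi(i)},\qquad \rho_i=\tfrac12\delta^{k_iM},\qquad D_i=T_i/P_i,\qquad \alpha_{ji}=P_j/P_i\quad(j\in\mathcal N(i)).$$

All other substitution rates are zero. Each row sum is at most $\Delta/M<1$. Moreover, $\kappa\le\Delta$ and $R\le M^\Delta$. The instance has size polynomial in $N$ and $\Delta$. In the variables $y_i=P_iQ_i$, homogeneity gives

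$$\Pi=\sum_i\varphi_i\Big(y_i,\ T_i+\sum_{j\in\mathcal N(i)}(T_j-y_j)_+\Big).\tag{7}$$

**Claim 1.** *We have $v^*\ge M|I^*|/2$. Conversely, from any orders $\boldsymbol Q$ one can compute, in polynomial time, an independent set $I$ with $\Pi(\boldsymbol Q)\le5M|I|$.*

*Proof.* Consider the event $T_i+\sum_{j\in\mathcal N(i)}T_j<M$. It contains at most $M^{k_i+1}$ outcomes of these $k_i+1$ variables. Each outcome has probability at most $\delta^{(k_i+1)M-(M-1)}=\delta^{k_iM+1}$. The event therefore has probability at most $\rho_i/2$, and so

$$\varphi_i\Big(M,\ T_i+\sum_{j\in\mathcal N(i)}T_j\Big)\ge M/2.\tag{8}$$

Setting $y_i=M$ on $I^*$ and $y_i=0$ elsewhere proves the first assertion.

For the converse, put $t_j=\min\{M,\lfloor y_j\rfloor\}$ and $m_i=\sum_{j\in\mathcal N(i)}t_j$. Define the event
$$E_i=\{T_i\le(M-m_i)_+\}\cap\{T_j\le t_j\text{ for all }j\in\mathcal N(i)\}.$$
Its probability is $\delta^{k_iM-m_i+\min\{M,m_i\}}\ge\rho_i$. On $E_i$, the $i$th effective demand in (7) is at most $(M-m_i)_+$.

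Apply Lemma 1(i) with the weight $\rho_i\mathbf 1_{E_i}/\mathbb P(E_i)$. The $i$th term of (7) is then at most $\min\{y_i,(M-m_i)_+\}$. With $J=\{i:m_i<M\}$, it follows that
$$\Pi(\boldsymbol Q)\le N+\sum_{i\in J}t_i.$$

Set $x_i=t_i/(2M)$ for $i\in J$, and $x_i=0$ otherwise. For $i\in J$, we have $\sum_{j\in\mathcal N(i)}x_j\le1/2$. Hence
$$\sum_ix_i-\sum_i\sum_{j\in\mathcal N(i)}x_ix_j\ \ge\ \frac1{4M}\sum_{i\in J}t_i.$$

The left side is affine in each coordinate, so we can move the coordinates to $0$ or $1$ one at a time without decreasing it. Deleting one endpoint of every edge inside the resulting set leaves an independent set of size at least $\sum_{i\in J}t_i/(4M)$. The largest color class is an independent set of size at least $N/M$. The larger of these two sets satisfies the claim. □

Thus ratio $r$ for these instances gives ratio $10r$ for maximum independent set. Bhangale and Khot [3] proved that, for every sufficiently large constant $\Delta$, approximating maximum independent set in graphs of degree at most $\Delta$ within $\Omega(\Delta/\log^2\Delta)$ is NP-hard under randomized reductions.

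Taking $\Delta=\lfloor K\rfloor$ proves (i). For (ii), take the largest $\Delta$ with $(\Delta+1)^\Delta\le R_0$, which is $\Theta(\log R_0/\log\log R_0)$. □

For the complete graph on $M$ vertices, we have $\kappa=\Delta$. Inequality (8) gives $\bar v\ge M^2/2$, while Claim 1 gives $v^*\le5M$. This proves Remark 2(iii).

### A.2 Proof of Theorem 2

We first show that one common market factor can simulate arbitrary prices.

**Claim 2.** *Any instance with $m$ products, finitely supported demands and no side constraints can be transformed into an instance with $2m$ products and $(p_i,c_i,s_i)=(2,1,0)$, preserving approximation ratios. Independent demands become independent given a fair coin, and a scenario list becomes a scenario list. In both cases, the transformation takes polynomial time.*

*Proof.* Let $L>0$ be an upper bound on all the $X_i$. Put $S_{\max}=\max_iS_i$ and $\pi_i=S_i/(4S_{\max})$. Throughout, $P_i$, $S_i$, $\rho_i$, $\varphi_i$ and $Y_i$ refer to the original instance.

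Keep the substitution rates. For each product $i$, add a product $i'$ with $\alpha_{i'i}=1$ and with demand either $0$ or $L$. A fair coin determines the market state:

- In the good state, the original demands have their original joint distribution. Independently of them, $D_{i'}=0$ with probability $2\pi_i$.
- In the bad state, the original demands are zero, and $D_{i'}=0$ with probability $1-2\pi_i\rho_i$.

The dependence among the added demands within a state does not affect expected profit. In the independent case, make them independent given the state. In the scenario case, generate them by thresholding one common uniform variable, which produces at most $m+1$ patterns per state.

All new critical ratios equal $1/2$. Since $\mathbb P(D_{i'}=0)=1/2+\pi_i(1-\rho_i)\ge1/2$, the newsvendor quantile of $i'$ is zero. The effective demand of $i$ is at most $L$ in the bad state, so its quantile is at most $L$.

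Lowering an order toward its quantile reduces no product's profit. We may therefore assume that $Q_{i'}=0$ and $Q_i\le L$. The restriction $Q_i\le L$ is also harmless in the original instance. For such orders, the new profit of product $i$ is

$$Q_i-2\Big[\big(\tfrac12-\pi_i\rho_i\big)Q_i+\pi_i\,\mathbb E\big(Q_i-Y_i(\boldsymbol Q)\big)_+\Big]=\frac{P_i\,\varphi_i(Q_i,Y_i(\boldsymbol Q))}{2S_{\max}}.$$

The two objectives thus differ by a constant factor. □

For every fixed $\varepsilon>0$, maximum independent set on $N$ vertices is NP-hard to approximate within $N^{1-\varepsilon}$ [20]. Claim 1 with $\Delta=N-1$, followed by Claim 2, proves (i). Constant factors are absorbed by changing $\varepsilon$.

For (ii), take a graph on $[N]$ and put $B=N^2$. Create products $0,1,\dots,N$ and equally likely scenarios $0,1,\dots,N$. In scenario $j$, product $j$ has demand $B^{-j}/N$, and all other demands are zero.

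For $i\ge1$, let $\mathcal N(i)$ consist of $0$ and the neighbors $j<i$, and put $k_i=|\mathcal N(i)|$. Set $\alpha_{ji}=NB^{j-i}\le1/N$ for $j\in\mathcal N(i)$, with all other rates zero. Set $p_i=(N+1)B^i$ and $s_i=0$ for all $i$. The costs are $c_0=1$ and $c_i=(k_i-\frac12)B^i$ for $i\ge1$.

Let $y_i=B^iQ_i$. Product $0$ earns $\min\{y_0,1/N\}-y_0\le0$. Product $i\ge1$ earns

$$\min\{y_i,1/N\}+\sum_{j\in\mathcal N(i)}\min\{y_i,(1-Ny_j)_+\}-\big(k_i-\tfrac12\big)y_i.\tag{9}$$

Taking $\boldsymbol y$ to be the indicator of a maximum independent set $I^*$ shows that $v^*\ge|I^*|/2$.

Conversely, (9) is at most $1/N+\min_{j\in\mathcal N(i)}\min\{y_i,(1-Ny_j)_+\}$. The set
$$I=\{i\ge1:\ y_i\ge1/N,\ \text{and }y_j<1/N\text{ for all }j\in\mathcal N(i)\}$$
is independent. The minimum above is at most $1$ for $i\in I$ and at most $1/N$ otherwise. Hence $\Pi\le|I|+2\le3\max\{|I|,1\}$. Ratio $r$ for this instance therefore gives ratio $6r$ for maximum independent set, and Claim 2 completes the proof. □

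### A.3 Proof of Lemma 2

If $q=0$, take $e=0$ and $h=0$. Otherwise, rescale so that $U=1$ and $q=1+2K$.

Let $G(t)=\mathbb E(t-D)_+$. This function is convex, nondecreasing, unbounded, and zero on $(-\infty,0]$. Its left derivative is $g(t)=\mathbb P(D<t)$. For $t\ge0$ and $a\in[0,1]$, convexity gives

$$G(at)\le aG(t),\qquad G(t)\le t\,g(t).\tag{10}$$

Choose $x\ge1$ with

$$(1-\beta)G(x)=G(1),\tag{11}$$

taking $x=1$ if $G(1)=0$. Define

$$h=1-(1-\beta)x,\qquad e(d)=\begin{cases}\beta d-(d-1)_+,&d\le x,\\ h,&d>x.\end{cases}$$

If $G(1)>0$, then $G(x)\ge xG(1)$ and (11) give $h\ge0$. If $G(1)=0$, then $h=\beta$. In both cases, $0\le h\le\beta$. The function $e$ rises from $0$ to $\beta$ on $[0,1]$, falls to $h$ on $[1,x]$, and is constant afterwards. It is therefore bounded and nonnegative.

*Property (i).* Equality holds for $d\le x$. For $d>x$, we have $\beta d-(d-1)=1-(1-\beta)d\le h$.

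*Property (ii).* For every $d\ge0$,
$$e(d)-h=(1-\beta)(x-d)_+-(1-d)_+.$$
By (11), it follows that $\mathbb E[e(D)-h]=0$. Put $d_0=h/\beta$. The function $e-h$ is negative below $d_0$ and nonnegative from $d_0$ on. Since $w$ is nonincreasing,
$$\big(w(D)-w(d_0)\big)\big(e(D)-h\big)\le0.$$
Taking expectations proves (ii).

*Property (iii).* Put $\lambda=K(1-\beta)(x-1)\ge0$. We first show that

$$G\big(\theta(2s-1)\big)\le\theta G(s)+\lambda g(s)\qquad\text{for all }s\le q.\tag{12}$$

Write $t=\theta(2s-1)=\theta s+\theta(s-1)$.

**Case 1: $s\le1$.** Here $t\le\theta s$, so $G(t)\le G(\theta s)\le\theta G(s)$. For $s\le0$, all three values are zero.

**Case 2: $1<s\le x$.** Here $0\le t\le s$, so (10) gives
$$G(t)\le\frac ts\,G(s)=\theta G(s)+\theta(s-1)\frac{G(s)}s\le\theta G(s)+\theta(x-1)g(s).$$
This suffices, because $\theta\le1/5$ and $K(1-\beta)\ge3/5$.

**Case 3: $x<s\le q$.** Here $0\le t\le1$ and $\theta(s-1)\le2K\theta=K\beta$. By (10),
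$$G(t)\le tG(1)\le\theta sG(1)+K\beta G(1)\le\theta G(s)+K\beta G(1).$$
By (11) and convexity,
$$K\beta G(1)=K(1-\beta)\big(G(x)-G(1)\big)\le\lambda g(s).$$

This proves (12). Now substitute $s=q-Z$, for which $\theta(2s-1)=1-\beta Z$, and take expectations. Since $D$ and $Z$ are independent,

$$\mathbb E(1-D-\beta Z)_+\le\theta\,\mathbb E(q-D-Z)_++\lambda\,\mathbb P(D+Z<q).$$

The last probability is at most $\rho_i$. Therefore

$$\varphi_i(1,D+\beta Z)-Kh\ \ge\ 1-\lambda-Kh-\frac{\theta}{\rho_i}\,\mathbb E(q-D-Z)_+.$$

Finally, $1-\lambda-Kh=1-K\beta=\theta q$, so the right side equals $\theta\varphi_i(q,D+Z)$. □

### A.4 Proof of Theorem 4

Put $\eta=\varepsilon/4$.

*Rounding.* Let $Y$ be a sum of at most $n$ independent, nonnegative, finitely supported variables. Add the summands one at a time. After each addition, round down to the leading $\lceil\log_2(n/\eta)\rceil+1$ binary digits. Each rounding loses a fraction of at most $\eta/n$, so the result $\widehat Y$ satisfies $(1-\eta)Y\le\widehat Y\le Y$.

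Every positive rounded partial sum lies between half the smallest positive value of a summand and the largest value of $Y$. Only polynomially many rounded values can therefore occur. Dynamic programming computes the distribution of $\widehat Y$ exactly, with probabilities of polynomial bit length. Monotonicity and homogeneity give

$$\varphi_i(y,\widehat Y)\le\varphi_i(y,Y),\qquad \varphi_i\big((1-\eta)y,\widehat Y\big)\ge(1-\eta)\varphi_i(y,Y).\tag{13}$$

*Step 1.* Solve (4) with $\widehat X_i$ in place of $X_i$. This is a linear program of polynomial size. Choose an optimal solution with $q_i\le\tau_i(\widehat X_i)$. Since $\tau_i(\widehat X_i)\le\tau_i(X_i)$, the vector $\boldsymbol q$ is admissible. By (13), we have $V(\boldsymbol q)\ge(1-\eta)\bar v$.

*Candidates.* The first candidate is $\boldsymbol q$, with $K=\kappa$. Next, group the products by the value of $\lfloor\log_2(P_i/\min_jP_j)\rfloor$. For each nonempty group, form a candidate by setting the coordinates of $\boldsymbol q$ outside the group to zero.

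Margins within a group differ by a factor below two, so each group candidate satisfies (5) with $K=2$. There are at most $1+\log_2R$ groups, and their $V$-values sum to $V(\boldsymbol q)$.

*Steps 2 and 3.* For each candidate, form its caps $\boldsymbol U$ and set $Q_i=\min\{U_i,\tau_i(\widehat Y_i(\boldsymbol U))\}$. These orders are feasible. Compute
$$\widehat H=\sum_iP_i\varphi_i\big(Q_i,\widehat Y_i(\boldsymbol U)\big).$$
Lemma 1(ii) and (13) show that $\Pi(\boldsymbol Q)\ge\widehat H\ge(1-\eta)H(\boldsymbol U)$.

Return the orders with the largest $\widehat H$. By Theorem 3, their profit is at least
$$\frac{(1-\eta)^2\,\bar v}{\min\{1+4\kappa,\ 9(1+\log_2R)\}}.$$
Since $\bar v\ge v^*$ and $(1-\eta)^2\ge1/(1+\varepsilon)$, the theorem follows. □

### A.5 Proof of Theorem 5

Let $\omega$ be uniform on $(0,1)$, and put $D_j=F_j^{-1}(\omega)$, where $F_j$ is the given marginal distribution function. This is the comonotone coupling.

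Among all couplings of given summands, the comonotone one maximizes the expectation of every convex function of their sum [4, 10]. Each $Y_i(\boldsymbol Q)$ is a sum of nondecreasing functions of individual demands. The comonotone coupling is therefore a worst case for every $\boldsymbol Q$. It has polynomially many scenarios. We work under this distribution, for which $v^*=v^{DR}$. If $\bar v=0$, we return the zero order.

The weight $\xi_i=\mathbf 1\{\omega\le\rho_i\}$ is tight for every nondecreasing function of $\omega$. By Lemma 1(ii),

$$H(\boldsymbol U)=\sum_iS_i\,\mathbb E\big[\xi_i\min\{U_i,Y_i(\boldsymbol U)\}\big],\qquad 0\le H\le\bar v=\sum_iS_i\,\mathbb E[\xi_iX_i].$$

In each scenario, $U_i-Y_i(\boldsymbol U)$ is a sum of nondecreasing functions of single coordinates of $\boldsymbol U$. A convex function of such a sum is supermodular. Hence $\min\{U_i,Y_i(\boldsymbol U)\}=U_i-(U_i-Y_i(\boldsymbol U))_+$ is submodular. Because the weights do not depend on $\boldsymbol U$, the function $H$ is submodular too.

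By Proposition 1, the maximum of $H$ over the box $\prod_j[0,\tau_j(X_j)]$ equals $v^*$. Fix at zero the coordinates with $\tau_j(X_j)=0$. For the others, define

$$\psi_j(u)=S_j\,\mathbb E[\xi_j\min(u,X_j)]+\sum_i\alpha_{ji}S_i\,\mathbb E[\xi_i\min(u,D_j)].$$

On $[0,\tau_j(X_j)]$, this function is piecewise linear, strictly increasing and at most $\bar v$. Changing $U_j$ from $u$ to $u'$ changes $H$ by at most $|\psi_j(u')-\psi_j(u)|$. Indeed, the first term of $\psi_j$ bounds the change in the $j$th term of $H$, and the sum bounds the effect on the other products.

Use the coordinates $t_j=\psi_j(U_j)/\psi_j(\tau_j(X_j))$. Then $H/\bar v$ is a submodular function from the unit cube to $[0,1]$. It is 1-Lipschitz in each coordinate and can be evaluated in polynomial time.

For such a function and any $\delta>0$, the randomized algorithm of [13, Section 2] returns a point whose expected value is at least half the maximum minus $\delta$, in time polynomial in $n$ and $1/\delta$. Take $\delta=\varepsilon/n$. Since $\bar v\le nv^*$, we obtain caps with $\mathbb EH(\boldsymbol U)\ge(1/2-\varepsilon)v^*$. The trimmed orders $\boldsymbol Q(\boldsymbol U)$ have the required profit. □

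### A.6 Proof of Theorem 6

*Lower bound.* For every feasible distribution, the Cauchy–Schwarz inequality gives the bound of [7, 16]:
$$\mathbb E(y-D_j)_+\le\tfrac12\Big(y-\mu_j+\sqrt{\sigma_j^2+(y-\mu_j)^2}\Big).$$
If $a_{ji}<1$, then $y_{ji}\ge\ell_{ji}>0$, and substituting $y=y_{ji}$ gives $\varphi_i(y_{ji},D_j)\ge\ell_{ji}$. If $a_{ji}\ge1$, both sides of the last inequality are zero.

For $i\in A$, we have $Y_i(\boldsymbol Q^A)\ge D_i+\sum_{j\notin A}\alpha_{ji}D_j$. As in [10], we split the order among the summands. Superadditivity and homogeneity of $\varphi_i$ then give $\Pi_{\mathbb P}(\boldsymbol Q^A)\ge W(A)$ for every $\mathbb P\in\mathcal P$.

Let $\overline W=\sum_iP_i(\ell_{ii}+\sum_j\alpha_{ji}\ell_{ji})$. As in the maximum directed cut problem, a uniformly random set $A$ satisfies $\mathbb EW(A)\ge\overline W/4$. The function $W$ is quadratic in the indicators of $A$, so the method of conditional expectations finds a set with $W(A)\ge\overline W/4$ in $O(n^2)$ operations.

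*Upper bound for (i).* Put $t_j=\sigma_j^2/(\mu_j^2+\sigma_j^2)$, and let $\omega$ be uniform on $(0,1)$. The demands
$$D_j=\frac{\mu_j}{1-t_j}\,\mathbf 1\{\omega>t_j\}\tag{14}$$
have the required means and variances. With $\xi_i=\mathbf 1\{\omega\le\rho_i\}$, we get

$$\frac{\mathbb E[\xi_iD_j]}{\rho_i}=\frac{\mu_j(\rho_i-t_j)_+}{\rho_i(1-t_j)}=\mu_j(1-a_{ji}^2)_+\le2\ell_{ji}.$$

Under this distribution, Lemma 1(i) and $Y_i(\boldsymbol Q)\le X_i$ give $\Pi(\boldsymbol Q)\le2\overline W$ for every $\boldsymbol Q$. Hence $v^{DR}\le2\overline W\le8W(A)$.

*Upper bound for (ii).* Let $\rho$ be the common critical ratio. Then $a_{ji}=a_j$ and $\ell_{ji}=\ell_j$ do not depend on $i$.

If $a_j<1$, let $D_j=\ell_j$ on $\{\omega\le\rho\}$, and let $D_j=\mu_j+\sigma_j\sqrt{\rho/(1-\rho)}$ otherwise. If $a_j\ge1$, use (14), for which $t_j\ge\rho$. The resulting distribution belongs to $\mathcal P$, and every $D_j$ equals $\ell_j$ on $\{\omega\le\rho\}$. Lemma 1(i) gives

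$$\Pi(\boldsymbol Q)\le\sum_iP_i\min\Big\{Q_i,\ \ell_i+\sum_j\alpha_{ji}(\ell_j-Q_j)_+\Big\}.$$

Put $x_j=1$ if $Q_j\ge\ell_j$, and $x_j=Q_j/\ell_j$ otherwise. Then $(\ell_j-Q_j)_+=\ell_j(1-x_j)$, and the right side is at most

$$\sum_iP_i\,x_i\Big(\ell_i+\sum_j\alpha_{ji}\ell_j(1-x_j)\Big).$$

This is the expectation of $W(A)$ when each $j$ belongs to $A$ independently with probability $x_j$. It is therefore at most $\max_AW(A)$. Together with the lower bound, this proves (ii). □
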